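\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Condition-Number-Free Marginal Cost Tracking in Peer-to-Peer Secondary Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulation resources differ widely in their costs, and some have almost flat marginal cost curves. We study how this affects the consensus-plus-global-innovation frequency controller of Wu, Kar and Hug. They proved that its marginal costs stay within $c\epsilon$ of the optimal price, where $\epsilon$ bounds the load change per time slot, for quadratic costs whose curvature ratio is limited by the network connectivity. We remove this limit without changing the controller, and allow convex costs with Lipschitz derivatives. We assume an optimal initial dispatch, instantaneous actuation, and a consensus gain $\beta$ below an explicit threshold set by the Lipschitz constants and the degrees. On every fixed connected network one can take $c=\kappa/\beta$, where $\kappa$ is the range of the entries of the Laplacian pseudoinverse and is at most the diameter. As a guarantee for this controller over all such costs, the constant is exact on vertex-transitive networks and within a factor $3/2$ on all others. For $n$ resources whose links switch but are jointly connected over windows of $B$ slots, the best constant is $\Theta(n^2B/\beta)$ for quadratic costs, and at most $O(\log(nB))$ times larger for convex costs. The fixed-network bound extends to the swing and governor-turbine dynamics if the primary loop is stable and the slots exceed a length that does not depend on the costs.
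\end{abstract}

\section{Introduction}

Frequency regulation is now supplied by thermal units, batteries and flexible loads side by side. The marginal cost of one resource may rise steeply with its output, while that of another stays constant over a wide range. A distributed controller has to keep such a fleet near its economic dispatch while the load moves, and it has to do so over sparse and unreliable links. Its performance guarantee should therefore survive large differences among the costs.

\subsection{Scope of the Work}

We consider the controller of Wu, Kar and Hug \cite{wkh}. In every time slot, each resource takes an equal share of the power imbalance and compares its marginal cost with those of its neighbors. The main result of \cite{wkh}, its Theorem 2, says that the marginal costs and the control signals are $c\epsilon$-close to optimal when the load changes by less than $\epsilon$ per slot. It needs quadratic costs with leading coefficients $a_i$, a fixed network, instantaneous actuation, and
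\begin{equation}\label{old}
(1-\rho)\sqrt{a_{\max}/a_{\min}}<1,
\end{equation}
where $1-\rho$ is the second largest eigenvalue of the consensus matrix. The constant given by its proof depends on the costs and diverges as the left side of (\ref{old}) approaches one. On a ring of $n$ resources, (\ref{old}) forces $a_{\max}/a_{\min}=1+O(n^{-2})$.

We keep the controller and determine its worst-case marginal cost error. The largest curvatures restrict the consensus gain, as they do in \cite{wkh}. Once the gain is admissible, our bounds need no further information about the costs. We work with a single area and, as in \cite{wkh}, without hard capacity limits. Our lower bounds concern this controller only.

\subsection{Related Work}

Under a constant load, the controller reduces to the center-free method of Ho \emph{et al.} \cite{ho}, whose weights Xiao and Boyd optimize in \cite{xb}. Doan and Olshevsky analyze a variant on switching networks in \cite{do}. For curvatures in $[\mu,M]$, they contract the cost gap by $1-\mu/(4Mn^2)$ per connectivity window. For $\mu=0$, their rate is sublinear and involves the size of a level set of the cost. Doostmohammadian and Rabiee incorporate ramp limits in \cite{dr}, and Simpson-Porco proves stability of distributed-averaging integral control for strongly convex costs in \cite{sp}.

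A second line of work lets the demand vary. Cherukuri and Cort\'es bound the mismatch between generation and load in \cite{cc}. Chen \emph{et al.} derive a tracking bound for a primal-dual frequency controller from its exponential convergence under strongly convex costs in \cite{czl}. Kia \emph{et al.} survey spectral tracking bounds for dynamic average consensus in \cite{kia}. Berenbrink \emph{et al.} use effective resistances to study load balancing among identical nodes with random arrivals in \cite{ber}. The dispatch tracking bounds that we know for heterogeneous costs rest on a contraction rate. Ours do not, and they hold uniformly in time without strong convexity.

We borrow several ideas. The barrier in Lemma \ref{lem:inv} is, in matrix form, the potential with which Coppersmith, Tetali and Winkler \cite{ctw} bound the meeting time of two random walks scheduled by an adversary. Here the slopes of the marginal costs play the adversary. Meshulam's boundedness theorem for successive projections \cite{mes} is a qualitative relative of that lemma. For switching networks, we use truncated energies in the manner of De Giorgi \cite{dg}, and the sorted-cut argument of Nedi\'c \emph{et al.} \cite{noot}, which also appears in \cite{do}.

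\subsection{Our Contributions}

The question behind this paper is: \emph{how far can heterogeneous costs push the marginal costs away from the optimal price?} For convex costs with Lipschitz derivatives, an admissible gain $\beta$ and an optimal start, we give the following answers. The first three assume instantaneous actuation.

\begin{itemize}
\item \emph{Cost Effectiveness on Every Connected Network:} The error is at most $\kappa\epsilon/\beta$, where $\kappa$ is an explicit graph parameter no larger than the diameter. Condition (\ref{old}) is not needed (Theorem \ref{thm:main}).
\item \emph{Tightness:} No constant valid for all costs is smaller than $2\kappa/(3\beta)$. On rings, complete graphs and all other vertex-transitive networks, $\kappa/\beta$ is exactly the best one (Theorem \ref{thm:tight}).
\item \emph{Switching Networks:} If the links are jointly connected over windows of $B$ slots, the worst-case error is $\Theta(n^2B\epsilon/\beta)$ for quadratic costs. For convex costs we determine it up to a logarithmic factor (Theorems \ref{thm:sw} and \ref{thm:swlow}).
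\item \emph{Governor-Turbine Dynamics:} On a fixed network with a stable primary loop, instantaneous actuation can be replaced by a small-gain condition that does not involve the costs (Theorem \ref{thm:dyn}).
\end{itemize}

Sections \ref{sec:model} and \ref{sec:scheme} describe the model and the controller. Section \ref{sec:fixed} treats fixed networks and Section \ref{sec:sw} treats switching ones. Section \ref{sec:ex} gives examples, and Section \ref{sec:end} closes with open questions.

\section{System Model}\label{sec:model}

\subsection{Notations}
\begin{itemize}
\item $\Omega=\{1,\dots,n\}$, $n\ge2$: The regulation resources.
\item $u_i$, $P_i$, $P_g^i$: Control signal, mechanical power and valve position of resource $i$, as deviations from schedule.
\item $d$, $\Delta f$: Load and frequency deviations.
\item $\Omega_i$, $n_i=|\Omega_i|$: Neighbors and degree of $i$ in the simple undirected communication graph; $\bar n=\max_in_i$.
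\item $L$: The graph Laplacian, written $L_t$ if it varies with $t$.
\item $G$: The Moore--Penrose pseudoinverse of $L$.
\item $\osc(x)=\max_ix_i-\min_ix_i$, and $y_+=\max\{y,0\}$.
\end{itemize}
For a connected graph, $G$ is symmetric positive semidefinite, $G\one=0$, and
\begin{equation}\label{LG}
LG=GL=I-n^{-1}\one\one^T.
\end{equation}

\subsection{State Space Model}

The plant is that of \cite{wkh}, with inertia $H$, damping $D$, droop characteristics $R_i$, and time constants $T_t^i$, $T_g^i$:
\begin{equation}\label{plant}
\begin{aligned}
2H\Delta\dot f&=-D\Delta f+\one^TP-d,\\
T_t^i\dot P_i&=P_g^i-P_i,\\
T_g^i\dot P_g^i&=u_i-P_g^i-\Delta f/R_i.
\end{aligned}
\end{equation}

\subsection{Time Scales}

Slot $t$ is the interval $((t-1)\Delta T,t\Delta T]$. During it, the load and the control are held at $d(t)$ and $u(t)$. We write $P(t)$ and $\Delta f(t)$ for the values at its end, and put $\delta(t)=d(t+1)-d(t)$.

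\section{Control Scheme}\label{sec:scheme}

\subsection{Economic Dispatch Benchmark}

The benchmark in slot $t$ is
\begin{equation}\label{ed}
\text{minimize }\textstyle\sum_iC_i(u_i)\quad\text{subject to }\one^Tu=d(t).
\end{equation}

\begin{assumption}\label{as:cost}
Each $C_i:\mathbb R\to\mathbb R$ is convex and differentiable, $g_i=C_i'$ is $M_i$-Lipschitz with $M_i>0$, and (\ref{ed}) has a solution $u^*(t)$ for every $t$.
\end{assumption}

At a solution, all $g_i(u_i^*(t))$ equal one optimal price $\lambda_*^t$. By \emph{quadratic costs} we mean $C_i(u)=a_iu^2+b_iu+c_i$ with $a_i>0$ and $M_i=2a_i$. Assumption \ref{as:cost} also admits marginal costs with flat pieces of any length.

\begin{assumption}\label{as:load}
For some $\epsilon>0$, $|\delta(t)|\le\epsilon$ for all $t\ge0$. Moreover, $P(0)=u(0)=u^*(0)$.
\end{assumption}

A bound $c\epsilon$ for all $t$ needs some condition on the start. In the setting of \cite{wkh}, ours holds when all deviations start at zero.

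\subsection{Consensus + Global Innovation Update}

Let $\lambda_i^t=g_i(P_i(t))$, which we call the price of resource $i$. The control law of \cite{wkh} is
\begin{equation}\label{law}
u(t+1)=P(t)-\beta L_t\bl^t+\frac{d(t+1)-\one^TP(t)}{n}\one .
\end{equation}
The numerator of the last term equals $-D\Delta f-2H\Delta\dot f$ just after slot $t+1$ begins. As in Theorem 2 of \cite{wkh}, we take it to be known exactly. Since $\one^TL_t=0$, we have $\one^Tu(t)=d(t)$ for all $t$.

\begin{assumption}\label{as:gain}
The gain $\beta>0$ satisfies $\beta M_in_i\le1/2$ for every resource in every slot.
\end{assumption}

\begin{assumption}\label{as:fast}
Actuation is instantaneous: $P(t)=u(t)$.
\end{assumption}

\section{Analytical Performance Evaluation}\label{sec:fixed}

We first reduce the problem to the spread of the prices. We then bound the spread on a fixed network, show that the bound is tight, and restore the plant dynamics.

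\subsection{Price Dynamics}

\begin{lemma}\label{lem:between}
If $\one^Tu=d(t)$, then $\min_ig_i(u_i)\le\lambda_*^t\le\max_ig_i(u_i)$.
\end{lemma}

\noindent\emph{Proof:} The vectors $u$ and $u^*(t)$ have the same sum. Hence $u_i\le u_i^*(t)$ for some $i$ and $u_j\ge u_j^*(t)$ for some $j$. The functions $g_i$ and $g_j$ are nondecreasing. \hfill$\blacksquare$

Under Assumption \ref{as:fast}, it therefore suffices to bound $\osc(\bl^t)$, and (\ref{law}) reads
\begin{equation}\label{ideal}
u(t+1)=u(t)-\beta L_t\bl^t+n^{-1}\delta(t)\one .
\end{equation}
Each price increment is the power increment times a secant slope $m_i^t\in[0,M_i]$. With $\theta_i^t=\beta m_i^t$ and $\Theta_t=\operatorname{diag}(\theta_i^t)$,
\begin{equation}\label{price}
\bl^{t+1}=\bl^t+\Theta_t\Big(\frac{\delta(t)}{n\beta}\one-L_t\bl^t\Big).
\end{equation}
The entries of $\Theta_t$ may vanish for arbitrarily long periods, so (\ref{price}) has no uniform contraction rate.

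\subsection{Cost Effectiveness}

For a fixed connected graph, define
\begin{equation}
\kappa=\max_{i,j}G_{ij}-\min_{i,j}G_{ij}.
\end{equation}

\begin{theorem}\label{thm:main}
Let the graph be fixed and connected, and let Assumptions \ref{as:cost}--\ref{as:fast} hold. Then
\begin{equation}\label{main}
|\lambda_i^t-\lambda_*^t|\le\osc(\bl^t)\le\kappa\epsilon/\beta,\quad\forall t\ge0,\ i\in\Omega .
\end{equation}
If the cost of resource $i$ is $\mu_i$-strongly convex, then also
\begin{equation}\label{mainu}
|u_i(t)-u_i^*(t)|\le\kappa\epsilon/(\beta\mu_i),\quad\forall t\ge0 .
\end{equation}
If Assumption \ref{as:gain} is weakened to the requirement that $I-\beta\operatorname{diag}(M_i)L$ have no negative eigenvalue, both bounds hold with $\kappa+1/2$ in place of $\kappa$.
\end{theorem}

The last requirement is the gain range used in the proof in \cite{wkh}. Thus Theorem \ref{thm:main} recovers that result without (\ref{old}). The proof rests on a polyhedron that is invariant for all slopes at once.

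\begin{lemma}\label{lem:inv}
Let the graph be fixed and connected. Suppose that
\[
x^{t+1}=x^t+\Theta_t(\eta^t-Lx^t),\qquad0\le t<N,
\]
where $\Theta_t$ is diagonal, $0\le\theta_i^t\le1/(2n_i)$ and $\|\eta^t\|_\infty\le\alpha/n$. Then $\osc(x^t)\le\osc(x^0)+\kappa\alpha$ for all $t\le N$.
\end{lemma}

\noindent\emph{Proof:} Put $b=\osc(x^0)+\alpha\max_{i,j}G_{ij}$, and define the slacks
\begin{equation}\label{slack}
s_{ij}^t=b-\alpha G_{ij}-x_i^t+x_j^t,\qquad i,j\in\Omega .
\end{equation}
They are nonnegative at $t=0$, and the diagonal ones never change. Suppose that all are nonnegative at time $t$, and let $i\ne j$. By (\ref{LG}), $(LG)_{ij}=(GL)_{ij}=-1/n$. Hence
\begin{align*}
\frac\alpha n-(Lx^t)_i&=\sum_{l\in\Omega_i}(s_{ij}^t-s_{lj}^t)\le n_is_{ij}^t,\\
\frac\alpha n+(Lx^t)_j&=\sum_{l\in\Omega_j}(s_{ij}^t-s_{il}^t)\le n_js_{ij}^t .
\end{align*}
So $x_i$ rises by at most $\theta_i^tn_is_{ij}^t$, and $x_j$ falls by at most $\theta_j^tn_js_{ij}^t$. This gives
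\[
s_{ij}^{t+1}\ge(1-\theta_i^tn_i-\theta_j^tn_j)s_{ij}^t\ge0 .
\]
By induction, $x_i^t-x_j^t\le b-\alpha G_{ij}\le\osc(x^0)+\kappa\alpha$. \hfill$\blacksquare$

\noindent\emph{Proof of Theorem \ref{thm:main}:} Apply Lemma \ref{lem:inv} to (\ref{price}) with $\alpha=\epsilon/\beta$ and $\osc(\bl^0)=0$. With Lemma \ref{lem:between}, this gives (\ref{main}). Strong convexity gives $\mu_i|u_i(t)-u_i^*(t)|\le|\lambda_i^t-\lambda_*^t|$, and hence (\ref{mainu}). The wider gain range is treated in the Appendix. \hfill$\blacksquare$

\noindent\emph{Remark 1:} The bound improves when the costs are alike. Suppose that all slopes lie in $[\mu,M]$ with $\mu>0$, and put $\bar m=2\mu M/(\mu+M)$. Subtracting the common increment $\bar m\delta(t)/n$ from all prices in (\ref{price}) leaves their spread unchanged and multiplies the $i$th forcing term by $1-\bar m/m_i^t$. So the right sides of (\ref{main}) and (\ref{mainu}) may be multiplied by $(M-\mu)/(M+\mu)$.

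\noindent\emph{Remark 2:} By (\ref{ideal}) and (\ref{main}), $|u_i(t+1)-u_i(t)|\le(n_i\kappa+1/n)\epsilon$. Ramp limits above this level never bind, whatever the costs and the admissible gain. Also, by Lemma \ref{lem:inv}, a balanced but non-optimal start only adds $\osc(\bl^0)$ to the right side of (\ref{main}).

\subsection{Tightness}

Let $\mathcal R_{ij}=G_{ii}+G_{jj}-2G_{ij}$ be the effective resistance. It is a metric and is at most the graph distance \cite{kr}. Put
\[
\mathcal R=\max_{i,j}\mathcal R_{ij},\qquad h=\max_{i,j}(G_{jj}-G_{ij}).
\]

\begin{theorem}\label{thm:tight}
Fix a connected graph, $\beta,\epsilon>0$ and $c<h/\beta$. There are quadratic costs and a load satisfying Assumptions \ref{as:cost}--\ref{as:fast} for which $|\lambda_i^t-\lambda_*^t|>c\epsilon$ for some $i$ and all large $t$. Moreover,
\begin{equation}\label{compare}
\mathcal R/2\le h\le\kappa\le\min\{3h/2,\ \mathcal R\},
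\end{equation}
and $h=\kappa=\mathcal R/2$ if the graph is vertex-transitive.
\end{theorem}

\noindent\emph{Proof:} Take $C_i(u)=a_iu^2$ with $0<a_i\le1/(4\beta n_i)$, and let $u(0)=0$ and $d(t)=t\epsilon$. Then $\Theta=\operatorname{diag}(2\beta a_i)$ is constant. Let $\pi$ be the probability vector proportional to $(1/a_i)$. Power balance gives $\lambda_*^t=\pi^T\bl^t$, so $y^t=\bl^t-\lambda_*^t\one$ satisfies $\pi^Ty^t=0$ and
\[
y^{t+1}=(I-\Theta L)y^t+(\epsilon/\beta)\Theta(n^{-1}\one-\pi).
\]
The matrix $I-\Theta L$ is stochastic and primitive, with stationary vector $\pi$. Hence $y^t$ converges to the unique fixed point with $\pi^Ty=0$, which by (\ref{LG}) is
\[
y=(\epsilon/\beta)\big((\pi^TG\pi)\one-G\pi\big).
\]
Choose $i,j$ attaining $h$, and let $a_j\to0$ with the other coefficients fixed. Then $\pi$ tends to the $j$th unit vector and $y_i\to h\epsilon/\beta$. This proves the first claim.

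The first two inequalities in (\ref{compare}) follow from the definitions. Every column of $G$ sums to zero, so $G_{jj}\le h$ for all $j$. Positive semidefiniteness gives $|G_{ij}|\le\max\{G_{ii},G_{jj}\}$. Thus every entry of $G$ is at most $h$, and every negative entry satisfies $2|G_{ij}|\le h$. Hence $\kappa\le3h/2$. Next, $G\one=0$ gives, for all $i,j,k$,
\[
G_{kk}-G_{ij}=\frac1n\sum_l\Big(\mathcal R_{kl}-\frac{\mathcal R_{il}+\mathcal R_{jl}-\mathcal R_{ij}}2\Big),
\]
which is at most $\mathcal R$ by the triangle inequality. The largest entry of $G$ is on its diagonal, so $\kappa\le\mathcal R$. On a vertex-transitive graph this diagonal is constant, and so $h=\kappa=\mathcal R/2$. \hfill$\blacksquare$

\subsection{Governor-Turbine Dynamics}

We now drop Assumption \ref{as:fast}. Let $A$ be the state matrix of (\ref{plant}) for the state $z=(\Delta f,P,P_g)$. Define the matrices $J$, $S_P$, $S_f$ by $Ju=(0,u,u)$, $S_Pz=P$ and $S_fz=\Delta f$. If the primary loop is stable, that is, if $A$ is Hurwitz, then
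\[
\gamma=\sum_{k\ge1}\|S_Pe^{kA\Delta T}J\|_\infty,\quad
\gamma_f=\sum_{k\ge1}\|S_fe^{kA\Delta T}J\|_\infty
\]
are finite. Here $\|\cdot\|_\infty$ is the induced norm.

\begin{theorem}\label{thm:dyn}
Let the graph be fixed and connected, and let Assumptions \ref{as:cost}--\ref{as:gain} hold. Suppose that $A$ is Hurwitz, $z(0)=Ju(0)$, and
\begin{equation}\label{small}
\nu:=2\gamma(1+n\bar n\kappa)<1 .
\end{equation}
Then, in the closed loop (\ref{plant}), (\ref{law}), both $|\lambda_i^t-\lambda_*^t|$ and $|g_i(u_i(t))-\lambda_*^t|$ are at most
\[
\frac{\kappa+\nu/(2n)}{1-\nu}\cdot\frac\epsilon\beta
\]
for all $i$ and $t$. Also, $|\Delta f(t)|\le\gamma_f(\bar n\kappa+1/n)\epsilon/(1-\nu)$.
\end{theorem}

\noindent\emph{Proof:} Since $\one^Tu(t+1)=d(t+1)$, the point $Ju(t+1)$ is an equilibrium of (\ref{plant}) during slot $t+1$. Write $\xi(t)=z(t)-Ju(t)$ and $w(t)=u(t+1)-u(t)$. Then $\xi(t+1)=e^{A\Delta T}(\xi(t)-Jw(t))$, so
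\begin{equation}\label{conv}
\xi(t)=-\textstyle\sum_{k=1}^te^{kA\Delta T}Jw(t-k).
\end{equation}
Fix a horizon $N$. Put $p(t)=P(t)-u(t)=S_P\xi(t)$, $\bar p=\max_{t\le N}\|p(t)\|_\infty$ and $\hat\epsilon=\epsilon+2n\bar p$. By (\ref{law}),
\[
u(t+1)-P(t)=-\beta L\bl^t+n^{-1}(\delta(t)-\one^Tp(t))\one .
\]
Adding $p(t+1)$ to this vector gives $P(t+1)-P(t)$, and adding $p(t)$ gives $w(t)$. For $t<N$, each of the two therefore differs from $-\beta L\bl^t$ by at most $\hat\epsilon/n$ in every coordinate.

Lemma \ref{lem:inv}, with the secant slopes along $P(t)$, now gives $\osc(\bl^t)\le\kappa\hat\epsilon/\beta$ for $t\le N$. It follows that $\|w(t)\|_\infty\le(\bar n\kappa+1/n)\hat\epsilon$ for $t<N$. By (\ref{conv}), $\bar p\le\nu\hat\epsilon/(2n)$. Hence $\hat\epsilon\le\epsilon+\nu\hat\epsilon$, that is, $\hat\epsilon\le\epsilon/(1-\nu)$ for every $N$.

The frequency bound follows from (\ref{conv}). Finally, $|g_i(u_i(t))-\lambda_i^t|\le M_i\bar p\le\nu\hat\epsilon/(4n\beta)$. So all the numbers $\lambda_i^t$ and $g_i(u_i(t))$ lie in one interval of length $(\kappa+\nu/(2n))\hat\epsilon/\beta$. By Lemma \ref{lem:between}, this interval contains $\lambda_*^t$. \hfill$\blacksquare$

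\noindent\emph{Remark 3:} If $\|e^{As}\|_\infty\le K_0e^{-s/\tau}$ for $s\ge0$, then $\gamma\le K_0/(e^{\Delta T/\tau}-1)$. By (\ref{compare}), $1+n\bar n\kappa\le n^3$. Thus $\Delta T\ge\tau\ln(1+4K_0n^3)$ ensures $\nu\le1/2$ on every connected network. As $\Delta T$ grows, the constant tends to $\kappa/\beta$.

\section{Switching-Network Generalization}\label{sec:sw}

We return to instantaneous actuation and let the links change from slot to slot.

\begin{assumption}\label{as:B}
There is an integer $B\ge1$ such that, for every $k\ge0$, the union of the graphs in the window $t=kB,\dots,kB+B-1$ is connected.
\end{assumption}

The barrier (\ref{slack}) belongs to one graph, so a different argument is needed. It uses a fact that Lemma \ref{lem:inv} ignores: each price is a fixed monotone function of the output.

\subsection{Cost Effectiveness}

\begin{theorem}\label{thm:sw}
Under Assumptions \ref{as:cost}--\ref{as:B}, for all $i$ and $t$,
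\begin{equation}\label{swb}
|\lambda_i^t-\lambda_*^t|\le\osc(\bl^t)\le(10Q+1)\,nB\epsilon/\beta,
\end{equation}
where one may take
\begin{enumerate}
\item[(a)] $Q=1+n\lceil\log_2(2n^4B)\rceil$ in all cases;
\item[(b)] $Q=2n+1$ if the costs are quadratic;
\item[(c)] $Q=2+\lceil\log_5(n^2/(\beta\mu))\rceil$ if all costs are $\mu$-strongly convex.
\end{enumerate}
\end{theorem}

As before, dividing by $\mu_i$ bounds $|u_i(t)-u_i^*(t)|$ for a $\mu_i$-strongly convex cost. To prepare the proof, put
\[
r=\frac{nB\epsilon}\beta,\qquad\omega=\frac{B\epsilon}{2n\beta}=\frac r{2n^2}\le\frac r8 .
\]
Every resource has a neighbor at some time, so $\beta M_i\le1/2$. In (\ref{price}), each new price is thus a convex combination of old prices in the closed neighborhood, plus a term of size at most $\omega/B$. This gives the following \emph{drift bound}. If a set of resources has no link to its complement during at most $B$ consecutive slots, then over these slots its largest price rises by at most $\omega$, and its smallest price falls by at most $\omega$. This always applies to the set $\Omega$.

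Let $\overline\lambda_k$ and $\underline\lambda_k$ be the largest and smallest price at time $kB$. For a level $\ell$ such that every $g_i$ takes some value at most $\ell$, define
\[
F_i^\ell(u)=\int_{-\infty}^u(g_i(y)-\ell)_+\,dy,\quad
V_\ell(k)=\sum_iF_i^\ell(u_i(kB)).
\]
Each $F_i^\ell$ is finite, nonnegative, nondecreasing and convex.

\begin{lemma}\label{lem:win}
Let $\psi(y)=y+\frac18-\frac12(y-\frac12)_+^2$. If $\underline\lambda_k\le\ell$, then
\[
V_\ell(k+1)-V_\ell(k)\le\epsilon Br\,\psi\big((\overline\lambda_k-\ell)_+/r\big).
\]
\end{lemma}

\noindent\emph{Proof:} Write $F_i=F_i^\ell$, $v_i^t=(\lambda_i^t-\ell)_+$ and $\phi(y)=\frac12(y-\ell)_+^2$. First consider one slot, and drop $t$. By Assumption \ref{as:gain}, $g_i(u_i+2\beta n_iy)$ lies between $\lambda_i$ and $\lambda_i+y$ for every real $y$. Integration gives, for either sign of $y$,
\[
F_i(u_i+2\beta n_iy)-F_i(u_i)\le2\beta n_i\big(\phi(\lambda_i+y)-\phi(\lambda_i)\big).
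\]
Let $u'=u-\beta L\bl$. If $n_i>0$, then $u_i'$ is the average of the points $u_i+2\beta n_iy$ over $y=(\lambda_j-\lambda_i)/2$, $j\in\Omega_i$. By convexity,
\[
F_i(u_i')-F_i(u_i)\le2\beta\sum_{j\in\Omega_i}\Big(\phi\Big(\frac{\lambda_i+\lambda_j}2\Big)-\phi(\lambda_i)\Big),
\]
and this is trivial if $n_i=0$. Since $\phi((\lambda_i+\lambda_j)/2)\le(v_i+v_j)^2/8$, each link contributes at most $-\frac\beta2(v_i-v_j)^2$ to the sum over $i$. By convexity again, adding $\delta(t)/n$ to $u_i'$ raises $F_i$ by at most $\epsilon v_i^{t+1}/n$. So, with $\mathcal E_t$ the set of links, the increase of $\sum_iF_i$ from $t$ to $t+1$ is at most
\begin{equation}\label{one}
\epsilon\max_iv_i^{t+1}-\frac\beta2\sum_{\{i,j\}\in\mathcal E_t}(v_i^t-v_j^t)^2 .
\end{equation}

Now label the resources in order of nonincreasing price at time $kB$, and write $\hat v_i=v_i^{kB}$. Then $\hat v_n=0$ and $\hat v_1=x:=(\overline\lambda_k-\ell)_+$. For each $p<n$, select the first time $t$ in the window at which a link joins $\{1,\dots,p\}$ to its complement, and one such link $\{i,j\}$, $i\le p<j$. The drift bound gives $v_i^t\ge\hat v_p-\omega$ and $v_j^t\le\hat v_{p+1}+\omega$.

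Suppose that a time-link pair is selected by exactly the indices in $\mathcal P\neq\emptyset$. Using the smallest and the largest of them, we get
\[
v_i^t-v_j^t\ge\textstyle\sum_{p\in\mathcal P}(\hat v_p-\hat v_{p+1})-2\omega .
\]
Fewer than $n$ distinct pairs are selected, and their differences add up to at least $x-2n\omega\ge x-r/2$. By the Cauchy--Schwarz inequality, their squares add up to at least $(x-r/2)_+^2/n$. Summing (\ref{one}) over the window yields
\[
V_\ell(k+1)-V_\ell(k)\le\epsilon B\Big(x+\frac r8\Big)-\frac\beta{2n}\Big(x-\frac r2\Big)_+^2 .
\]
Since $\beta/n=\epsilon B/r$, this is the claim. \hfill$\blacksquare$

We will use two values of $\psi$:
\begin{equation}\label{psi}
\psi(y)\le\tfrac98\ \text{ for }y\ge0,\qquad\psi(y)\le-\tfrac92\ \text{ for }y\ge\tfrac{39}8 .
\end{equation}

\noindent\emph{Proof of Theorem \ref{thm:sw}:} By the drift bound and Lemma \ref{lem:between}, it suffices to show that $\overline\lambda_k-\underline\lambda_k\le10Qr$ for all $k$. Suppose that this first fails at $k=N$.

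\emph{Step 1: Levels.} Let $\ell_0=(\overline\lambda_N+\underline\lambda_N)/2$. Let $k_0<N$ be the last index with $\ell_0\notin(\underline\lambda_{k_0},\overline\lambda_{k_0})$. It exists because this interval is empty at index $0$. Replacing $u$, $d$ and $C_i(\cdot)$ by $-u$, $-d$ and $C_i(-\,\cdot)$ negates all prices, so we may assume $\overline\lambda_{k_0}\le\ell_0$. Then $\underline\lambda_k\le\ell_0$ for $k_0\le k\le N$. Hence Lemma \ref{lem:win} applies to these windows at every level $\ell\ge\ell_0$.

For $0\le q\le Q$, put $\ell_q=\ell_0+5qr$, which is less than $\overline\lambda_N$, and abbreviate $V_{\ell_q}$ to $V_q$. Let $k_q$ be the last index $k<N$ with $\overline\lambda_k\le\ell_q$, and put $N_q=N-k_q\ge1$. This agrees with the definition of $k_0$. The $k_q$ are nondecreasing, and $V_q(k_q)=0$.

\emph{Step 2: The durations decay geometrically.} Let $1\le q\le Q$. For $k_q\le k<N$, the definition of $k_q$ and the drift bound give $\overline\lambda_k\ge\ell_q-r/8=\ell_{q-1}+39r/8$. By Lemma \ref{lem:win} and (\ref{psi}),
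\begin{equation}\label{drain}
V_{q-1}(k_q)-V_{q-1}(N)\ge\tfrac92\epsilon BrN_q .
\end{equation}
The first bound in (\ref{psi}) gives, for $0\le p\le q$,
\begin{equation}\label{fill}
V_p(k_q)\le\tfrac98\epsilon Br(N_p-N_q).
\end{equation}
Taking $p=q-1$ and using $V_{q-1}(N)\ge0$, we obtain
\begin{equation}\label{decay}
N_q\le N_{q-1}/5 .
\end{equation}

\emph{Step 3: Case (a).} By (\ref{drain}), some resource $j=j_q$ loses at least $\frac9{2n}\epsilon BrN_q$ of its term in $V_{q-1}$ between times $k_qB$ and $NB$. By convexity, this loss is at most
\[
(\lambda_j^{k_qB}-\ell_{q-1})_+\big(u_j(k_qB)-u_j(NB)\big),
\]
and the first factor is at most $5r$. Therefore
\begin{equation}\label{witness}
\begin{gathered}
\ell_{q-1}<\lambda_j^{k_qB}\le\ell_q,\\
u_j(k_qB)-u_j(NB)\ge\tfrac9{10n}\epsilon BN_q .
\end{gathered}
\end{equation}
Let $K=\lceil\log_2(2n^4B)\rceil\ge5$, so that $Q=nK+1$. Some resource $j$ occurs at least $K+1$ times among $j_1,\dots,j_Q$. Hence $j=j_q=j_{q'}$ with $q'\ge q+K$. By (\ref{witness}), its price is higher at time $k_{q'}B$ than at time $k_qB$. Since $g_j$ is nondecreasing, its output is higher too. Thus
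\[
u_j(k_{q'}B)-u_j(NB)>\tfrac9{10n}\epsilon BN_q .
\]
For $t<NB$, the choice of $N$ and the drift bound give $\osc(\bl^t)\le(10Q+\frac14)r$. By (\ref{ideal}), $u_j$ then changes by at most $\epsilon n^2B(10Q+\frac14)$ per slot. There are $BN_{q'}$ slots between $k_{q'}B$ and $NB$. With (\ref{decay}), we conclude that
\begin{align*}
5^K\le N_q/N_{q'}&<\tfrac{10}9n^3B\big(10Q+\tfrac14\big)\\
&\le12n^3BQ\le2^K(6K+3).
\end{align*}
This is false for every $K\ge5$.

\emph{Step 4: Case (b).} Put $w_i=1/(2a_i)$, so that $F_i^\ell(u_i)=\frac12w_i(\lambda_i-\ell)_+^2$. For $1\le q\le Q$, let $W_q$ be the sum of $w_i$ over the resources whose price exceeds $\ell_{q-1}$ at time $k_qB$. These prices are at most $\ell_q$, so (\ref{drain}) gives
\[
\tfrac{25}2r^2W_q\ge V_{q-1}(k_q)\ge\tfrac92\epsilon BrN_q>0 .
\]
For $q\le Q-2$, the prices counted in $W_{q+2}$ exceed $\ell_q+5r$, so (\ref{fill}) gives
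\[
\tfrac{25}2r^2W_{q+2}\le V_q(k_{q+2})\le\tfrac98\epsilon BrN_q .
\]
Hence $W_1,W_3,\dots,W_{2n+1}$ are $n+1$ positive subset sums of $w_1,\dots,w_n$, each at most a quarter of the previous one.

This contradicts a known fact on subset sums (Problem 2 of the 1996 USA Mathematical Olympiad), whose proof we recall. Order the weights as $w_1\le\dots\le w_n$, and put $\sigma_p=w_1+\dots+w_p$, $\sigma_0=0$. A subset with sum $W\in(\sigma_{p-1},\sigma_p]$ contains an index at least $p$, so $2W>\sigma_{p-1}+w_p=\sigma_p$. All positive subset sums thus lie in the $n$ intervals $(\sigma_p/2,\sigma_p]$. No such interval contains two of our $n+1$ sums.

\emph{Step 5: Case (c).} Strong convexity gives $F_i^\ell(u_i)\le(\lambda_i-\ell)_+^2/(2\mu)$, so $V_0(k_1)\le25nr^2/(2\mu)$. By (\ref{drain}) and (\ref{decay}),
\[
5^{Q-1}\le N_1\le\frac{25}9\cdot\frac{n^2}{\beta\mu},
\]
whereas the choice of $Q$ gives $5^{Q-1}\ge5n^2/(\beta\mu)$. \hfill$\blacksquare$

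\subsection{Tightness}

On a fixed network, the constant is at most $(n-1)/\beta$ by (\ref{compare}). Switching costs another factor of order $n$, even if the network is connected in every slot.

\begin{theorem}\label{thm:swlow}
Fix $n\ge2$, $B\ge1$, $\beta,\epsilon>0$ and $c<(n^2-1)B/(6\beta)$. There are quadratic costs, a load, and graphs of degree at most two satisfying Assumptions \ref{as:cost}--\ref{as:B} for which $|\lambda_n^t-\lambda_*^t|>c\epsilon$ at some time $t$.
\end{theorem}

\noindent\emph{Proof:} Take $C_i(u)=a_iu^2$, $u(0)=0$ and $d(t)=t\epsilon$. If links are present only in the first slot of each window, then a window acts as one slot with load increment $B\epsilon$. So we may assume $B=1$. Measure prices in units of $\epsilon/\beta$, and put $\theta_i=2\beta a_i$. Then
\[
\bl^{t+1}=\bl^t+\Theta(n^{-1}\one-L_t\bl^t),\quad
\lambda_*^t=\frac t{\sum_i\theta_i^{-1}}\le t\theta_1 .
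\]
We run stages $p=1,\dots,n-1$. Stage $p$ lasts $\tau_p$ slots and uses the path
\[
1,\,2,\,\dots,\,p,\,n,\,n-1,\,\dots,\,p+1 .
\]
Suppose for the moment that $\theta_1=\dots=\theta_p=0$ and that the other $\theta_i$ lie in $(0,1/4]$. During stage $p$, the first $p$ prices are then constant. The iteration matrix of the others is irreducible and substochastic, with one row sum below one. So they converge to the solution of $(L_t\bl)_i=1/n$, $i>p$, uniformly over initial prices in the box $[-n^2,n^2]^n$. In this limit, the price increases along the path from $p$ to $p+1$ in steps $(n-p)/n,\dots,1/n$. The total increase is
\[
h_p=\frac{(n-p)(n-p+1)}{2n}\le\frac n2 .
\]

Fix $\zeta\in(0,1)$ and $\theta_n=1/4$. For $p=n-1,\dots,1$ in this order, choose first $\tau_p$ large and then $\theta_p\in(0,\theta_{p+1}]$ small. By continuity over the $\tau_p$ slots, we can ensure that stage $p$ ends within $\zeta$ of the above limit in every coordinate, from every start in the box, whenever the first $p$ diagonal entries of $\Theta$ are at most the chosen $\theta_p$. Finally, decrease $\theta_1$ so that $\theta_1\sum_p\tau_p\le\zeta$.

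Each stage raises $\|\bl\|_\infty$ by at most $n/2+\zeta\le n$, so every stage starts in the box. The price of $p+1$ after stage $p$ exceeds the price of $p$ before stage $p$ by at least $h_p-\zeta$. After the last stage,
\[
\lambda_n^t-\lambda_*^t\ge\sum_{p=1}^{n-1}h_p-n\zeta=\frac{n^2-1}6-n\zeta .
\]
It remains to take $\zeta$ small. \hfill$\blacksquare$

\section{Illustrative Examples}\label{sec:ex}

\subsection{Rings and Complete Networks}

By Theorems \ref{thm:main} and \ref{thm:tight}, the best constant under Assumptions \ref{as:cost}--\ref{as:fast} is exactly $1/(n\beta)$ on the complete graph and exactly $\lfloor n^2/4\rfloor/(2n\beta)$ on the ring. For comparison, the gain range of \cite{wkh} implies $2\beta a_{\max}\le1/2$ on a ring. The algebraic connectivity of the ring is $O(n^{-2})$, so $\rho=O(n^{-2})$, and (\ref{old}) admits only $a_{\max}/a_{\min}=1+O(n^{-2})$.

\subsection{A Five-Resource System}

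The simulations in \cite{wkh} use five resources with $\beta=0.003$, $a_{\min}=0.4$ and $a_{\max}=0.65$. On any five-node graph, $\rho\le0.003\cdot1.3\cdot5<0.02$. The left side of (\ref{old}) therefore exceeds $1.24$, and the earlier theorem does not cover these parameters. Assumption \ref{as:gain} holds. On the five-node ring, $\kappa=3/5$ and the factor in Remark 1 is $5/21$. Under Assumptions \ref{as:load} and \ref{as:fast}, we get $|\lambda_i^t-\lambda_*^t|\le\epsilon/(7\beta)<48\epsilon$.

\section{Future Work and Conclusions}\label{sec:end}

With an admissible gain, an optimal start and instantaneous actuation, the marginal cost error of the consensus-plus-global-innovation controller has a bound that depends only on the load variation, the gain and the network. This holds on fixed and on switching networks, and it needs neither similar costs nor strong convexity.

Three questions remain open. We know the best constant on a general fixed graph only within a factor $3/2$. We do not know whether the logarithm in Theorem \ref{thm:sw}(a) is needed for non-quadratic costs. Finally, (\ref{small}) is only a sufficient condition, and our analysis does not cover slots that are short compared with the primary response.

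\appendix[The Wider Gain Range]

Let $\bar\Theta=\beta\operatorname{diag}(M_i)$. The matrix $I-\bar\Theta L$ has no negative eigenvalue exactly when $L\preceq\bar\Theta^{-1}$. Test this inequality on unit vectors and on differences of two unit vectors. For every diagonal $\Theta$ with $0\preceq\Theta\preceq\bar\Theta$, we get $\theta_in_i\le1$ and, on every link $\{i,j\}$,
\begin{equation}\label{edge}
\theta_i+\theta_j\ge\theta_i\theta_j(n_i+n_j+2).
\end{equation}
We show that Lemma \ref{lem:inv} holds for such matrices $\Theta_t$ with $\kappa+1/2$ in place of $\kappa$.

Increase $b$ in (\ref{slack}) by $\alpha/2$, so that all diagonal slacks are at least $\alpha/2$. Suppose that the matrix $S=(s_{ij}^t)$ is entrywise nonnegative, and write $\Theta=\Theta_t$. The matrix $Z=I-\Theta L$ is stochastic. By (\ref{LG}) and $LGL=L$, for $i\ne j$,
\[
(ZGZ^T)_{ij}=G_{ij}+(\theta_i+\theta_j)/n+\theta_i\theta_jL_{ij}.
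\]
Since $x^{t+1}=Zx^t+\Theta\eta^t$ and $\|\eta^t\|_\infty\le\alpha/n$, it follows that
\[
s_{ij}^{t+1}\ge(ZSZ^T)_{ij}+\alpha\theta_i\theta_jL_{ij}.
\]
If $i$ and $j$ are not neighbors, the right side is nonnegative. If they are, then $L_{ij}=-1$. Keeping only the terms with $s_{ii}^t$ and $s_{jj}^t$, and using (\ref{edge}), we get
\[
(ZSZ^T)_{ij}\ge\frac\alpha2\big((1-\theta_in_i)\theta_j+\theta_i(1-\theta_jn_j)\big)\ge\alpha\theta_i\theta_j .
\]
So all slacks remain nonnegative, which completes the proof of Theorem \ref{thm:main}. \hfill$\blacksquare$

\end{document}
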